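\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mix}{\operatorname{Mix}}

\title{Decentralization of Arbitrary Fixed-Step Methods for Saddle-Point Problems without Extra Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
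Optimal decentralized methods are usually designed for one problem class at a time. The generic alternative, a consensus subroutine, needs a sensitivity analysis of the base method and loses a logarithmic factor. We give one reduction that avoids both costs. Its input is any fixed-step method that reaches accuracy $\eps$ in $T$ oracle calls on a well-posed, dimension-free class of problems. Its output is a method for time-varying networks that reaches accuracy $\eps^{1-\gamma}$, for any fixed $\gamma\in(0,1)$, with the same $T$ calls per node and $\cO(T+\log(1/\eps))$ constant-accuracy consensus steps. The convergence proof of the input method is not used. As a consequence we obtain optimal gradient and communication complexities for saddle-point problems with general coupling and different constants of strong convexity and strong concavity.
\end{abstract}

\section{Introduction}

We consider saddle-point problems (SPP) whose objective is spread over the $n$ nodes of a network:
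\begin{equation}\label{spp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \varphi(x,y)=\frac1n\sum_{i=1}^n\varphi_i(x,y).
\end{equation}
If $\varphi$ is $L$-smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, the gradient complexity on one machine is
\begin{equation}\label{rate}
\Theta\left(\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac1\eps\right)
\end{equation}
\cite{zhang,foam}. Finer bounds are known for bilinear coupling \cite{apdg} and for separate smoothness constants \cite{nonlinear}.

Let $\chi$ be the number of communication rounds that halve the disagreement between the nodes. One would like to keep the non-distributed complexity and spend $\cO(\chi)$ rounds per gradient. Specially designed algorithms achieve this for strongly convex minimization \cite{scaman,adom,accgt} and for SPP with $\mu_x=\mu_y$ \cite{vi}. A more flexible route is to follow each step of a non-distributed method by an accurate consensus subroutine \cite{mudag,towards}.

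Metelev, Rogozin, Gasnikov and Kovalev \cite{source} took this route for bilinear SPP with $\mu_x\ne\mu_y$. The wider aim they describe is a general scheme that turns optimal non-distributed methods into optimal decentralized ones. Their construction has two costs. Each base method needs its own inexact-oracle analysis, and each gradient takes $\cO(\chi\log(1/\eps))$ rounds. It also leaves out the linearly convergent regimes without strong convexity or strong concavity. The survey \cite{survey} lists decentralized SPP with different constants as an open direction.

For exact oracles we construct the general scheme, with neither cost. Our results are the following.
\begin{enumerate}
\item (Certificates) Every dimension-free guarantee of a fixed-step method follows, up to a factor $4$, from one quadratic inequality between its queries and the oracle answers (Theorem~\ref{th:cert}). No interpolation conditions for the class are needed.
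\item (Decentralization) Every such method can be run on a time-varying network with the same number of oracle calls, almost the same accuracy exponent, and $\cO(\chi(T+\log(1/\eps)))$ rounds. A message holds two vectors (Theorem~\ref{th:main}).
\item (Saddle-point problems) We attain \eqref{rate} for problem \eqref{spp} with $\cO(\chi)$ rounds per gradient, which is optimal in both counts (Corollary~\ref{cor:general}). For the problem of \cite{source} we remove the extra logarithm of the accuracy and cover the missing regimes, including $\mu_x=\mu_y=0$ (Corollary~\ref{cor:bilinear}).
\end{enumerate}

The reduction has the following \textit{drawbacks}.
\begin{itemize}
\item (Scope) We treat exact oracles and guarantees on the distance to the solution. Stochastic oracles and line searches are not covered. Each local operator must belong to the class after reweighting.
\item (Implicit coefficients) The algorithm uses a triangular matrix of scalars that depends only on the base method, its class and $\gamma$. We obtain this matrix from a separation theorem and do not claim an efficient procedure for it in general. Applying it may take $\cO(T)$ stored vectors and $\cO(T^2)$ vector operations per node.
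\end{itemize}
It has the following \textit{advantages}.
\begin{itemize}
\item (Black box) Each node runs an unmodified copy of the base method, which may be arbitrarily sensitive to errors. Operations on data known to all nodes need no communication.
\item (Average constants) The complexities depend on the means of the local constants. Heterogeneity multiplies the number of rounds by $\log(2L_{\max}/L)$, and such a factor is necessary \cite{yarmoshik}.
\item (Time-varying networks) Only a bound on $\chi$ has to be known.
\end{itemize}

Other generic constructions exist. Han \cite{han} combines a base method with consensus tracking and analyzes the combination by integral quadratic constraints. Van Scoy and Lessard \cite{vanscoy} keep the rate of gradient descent on time-varying graphs. Kerger et al.\ \cite{kerger} run arbitrary convex optimization methods with inexact oracles, with a loss in the smoothness constant that depends on the dimension. We know of no earlier reduction that keeps the rate of an arbitrary accelerated method at a constant consensus cost per call.

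Several of our tools come from control theory. Quadratic certificates for first-order methods are used in \cite{lessard,taylor}, and deriving them by separation follows the lossless S-procedure \cite{megretski}. The triangular factorization is that of \cite{vanderbei}, and its use for truncated sums follows \cite{seiler}. Transmitting wave variables goes back to \cite{anderson} and was applied to distributed optimization with delays in \cite{hatanaka}. Identity \eqref{identity} is a standard step of $H^\infty$ estimation \cite{hassibi}. The new parts are the gossip protocol built on a certificate and the bound showing that its total cost is linear in $T$ for every method.

\subsection{Basic definitions and assumptions}

Fix a number of blocks $m$; it is $1$ for minimization and $2$ for SPP. A \emph{block space} is a Euclidean space $Z=\R^{d_1}\times\dots\times\R^{d_m}$ with all $d_\ell\ge1$. Direct sums $\oplus$ of spaces, vectors and operators are taken block by block. For an operator $F$ and $t>0$ put $F^t(z)=tF(z/t)$.

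We solve the inclusion
\begin{equation}\label{incl}
0\in F(z^*)+B(z^*),\qquad F=\sum_{i=1}^n\pi_iF_i .
\end{equation}
The weights $\pi_i>0$ sum to one, and $h=\max_i\pi_i/\min_i\pi_i$. Only node $i$ can evaluate $F_i$. The operator $B$ is known to all nodes and may be set-valued.

\begin{assumption}\label{as:class}
The operators $F_i$ belong to a family $\cF$ of maps on block spaces that have a common Lipschitz constant $M>0$. If $F,F'\in\cF$, then $\cF$ also contains $F\oplus F'$, all $F^t$, and all maps
\[
z\mapsto U^\top F(Uz+a)+c .
\]
Here $a,c$ are vectors, and $U$ is a block-diagonal linear map from any block space to the space of $F$, with $\|U\|\le1$.
\end{assumption}

Examples are gradients of convex $L$-smooth functions, gradients of convex $L$-smooth quadratics, and monotone $L$-Lipschitz operators. Another example is the family of operators $(\nabla_x\varphi,-\nabla_y\varphi)$ of convex-concave functions, with one smoothness constant or with separate constants $L_x,L_y,L_{xy}$. The choice $U=0$ shows that $\cF$ contains all constant maps. Strong convexity is therefore placed in $B$.

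\begin{assumption}\label{as:posed}
The operator $B$ belongs to a family $\cB$ that is closed under $\oplus$ and $B\mapsto B^t$. There is $\mu>0$ with the following property. For all $F\in\cF$ and $B\in\cB$ on the same space, $F+B$ has a zero $z^*$, and
\[
\mu\|u-z^*\|\le\|F(u)+b\|\qquad\text{whenever } b\in B(u).
\]
\end{assumption}

The sum $F$ in \eqref{incl} lies in $\cF$. Indeed, it equals $U^\top(\bigoplus_iF_i^{\sqrt{\pi_i}})(U\,\cdot)$ for $Uz=\bigoplus_i\sqrt{\pi_i}\,z$. So \eqref{incl} has a unique solution.

\begin{definition}\label{def:method}
A \emph{fixed-step method} $\cA$ with $T$ calls maps $B\in\cB$, a starting point $z^0$ and arbitrary \emph{answers} $s_1,\dots,s_T$ to the points
\[
w_k=\cA_k(B;z^0,s_1,\dots,s_{k-1}),\qquad k=1,\dots,T+1 .
\]
The points $w_1,\dots,w_T$ are its \emph{requests}, and $w_{T+1}$ is its output. We require three properties.
\begin{enumerate}
\item[(i)] A direct sum of inputs produces the direct sum of the points $w_k$. The input $(B^t;tz^0,ts_1,\dots)$ produces the points $tw_k$.
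\item[(ii)] Each $\cA_k$ is Lipschitz in $(z^0,s_1,\dots,s_{k-1})$, with a constant independent of $B$.
\item[(iii)] If $b\in B(u)$, $z^0=u$ and all answers equal $-b$, then all $w_k$ equal $u$.
\end{enumerate}
The method has \emph{accuracy} $\eps$ if the answers $s_k=F(w_k)$ give $\|w_{T+1}-z^*\|^2\le\eps\|z^0-z^*\|^2$ for all $F\in\cF$, $B\in\cB$ and $z^0$.
\end{definition}

Properties (i) and (ii) hold for any program that forms linear combinations with prescribed coefficients and evaluates uniformly Lipschitz resolvents or values of $B$. The coefficients may vary with the step and the block, so momentum, restarts and inner loops of fixed length are allowed. Property (iii) says that a method started at the solution stays there. Neither $M$ nor the constant in (ii) enters our bounds.

\begin{assumption}\label{as:net}
Let $J=\one\one^\top/n$. In any $\chi$ consecutive rounds the nodes can apply to their vectors some matrix $W$ with $W\one=\one$, $\one^\top W=\one^\top$ and $\|W-J\|\le1/2$. The matrix may be different each time.
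\end{assumption}

In \cite{source}, any $\tau$ consecutive mixing matrices contract the disagreement by $1-\lambda$, so $\chi=\tau\lceil1/\lambda\rceil$ suffices. On a static graph, Chebyshev acceleration \cite{scaman} gives $\chi$ of the order of the square root of the condition number of the Laplacian.

For an array $V=(V_1,\dots,V_n)$ of local vectors we write
\[
\overline V=\sum_i\pi_iV_i,\qquad V^\perp=(V_i-\overline V)_{i=1}^n,\qquad \|V\|_\pi^2=\sum_i\pi_i\|V_i\|^2 .
\]

\subsection{Main idea: preserving one quadratic inequality}

A consensus subroutine imitates the trajectory of the base method, which requires high accuracy at each step. We preserve much less. The guarantee of the method rests on one quadratic inequality that all operators of the class satisfy. After a causal change of variables, this inequality says that the waves returned by the oracle carry no more energy than the waves sent to it. Gossip never increases energy, so the nodes may gossip the waves on any sequence of graphs without breaking the inequality.

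What remains is that the vectors $F_i(z^*)$ differ between the nodes. This is a constant disturbance, and one extra variable per node can track it. Tracking adds energy to the disagreement at each step, and we gossip just long enough to remove it. A small discount in the inequality guarantees that this takes a constant number of consensus steps per call on average.

\section{Quadratic certificate framework}

Throughout this section Assumptions~\ref{as:class} and~\ref{as:posed} hold, and $\cA$ is a fixed-step method with $T$ calls and accuracy $\eps\in(0,1/2]$.

\subsection{Preliminaries}

A \emph{history} is a sequence $v=(v_1,\dots,v_{2T})$ in a block space. It is a \emph{history of an operator} $F$ if $v_{2k}=F(v_{2k-1})$ for all $k$. A \emph{history of $\cA$ centered at $u$} is a sequence
\[
(w_1-u,\ s_1+b,\ \dots,\ w_T-u,\ s_T+b),
\]
where $B\in\cB$, $b\in B(u)$, $z^0$ and the answers $s_k$ are arbitrary, and the $w_k$ are the resulting requests. We put $\sigma_t=1$ for odd $t$ and $\sigma_t=-1$ for even $t$. A superscript $\ell$ denotes a block.

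\subsection{Every fixed-step method has a certificate}

\begin{theorem}\label{th:cert}
There are symmetric matrices $Q^1,\dots,Q^m\in\R^{2T\times2T}$ such that the form $\cQ(v)=\sum_{\ell,j,t}Q^\ell_{jt}\langle v_j^\ell,v_t^\ell\rangle$ has the following properties.
\begin{enumerate}
\item[(a)] $\cQ(v)\ge-14\|F(0)\|^2/\mu^2$ for every history of every $F\in\cF$.
\item[(b)] $\|w_{T+1}-u\|^2+\cQ(v)\le4\eps\|z^0-u\|^2$ for every history of $\cA$ centered at $u$.
\item[(c)] Each $Q^\ell$ is positive definite on the odd coordinates and negative definite on the even coordinates.
\end{enumerate}
\end{theorem}

\subsection{Wave variables}

For matrices $\Psi^1,\dots,\Psi^m\in\R^{2T\times2T}$ define the \emph{waves} $\Psi v$ of a history by $(\Psi v)_t^\ell=\sum_j\Psi^\ell_{tj}v_j^\ell$.

\begin{theorem}\label{th:wave}
For each $\gamma\in(0,1)$ there are invertible lower triangular matrices $\Psi^1,\dots,\Psi^m$ such that the form $\cE(v)=\sum_{t=1}^{2T}\sigma_t\|(\Psi v)_t\|^2$ has the following properties.
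\begin{enumerate}
\item[(a)] $\cE(v)\ge0$ for every history of every $F\in\cF$ with $F(0)=0$.
\item[(b)] $\eps^\gamma\|w_{T+1}-u\|^2+\cE(v)\le4\eps\|z^0-u\|^2$ for every history of $\cA$ centered at $u$.
\item[(c)] In each block $\ell$, define
\begin{equation}\label{ap}
(a_1,\dots,a_{2T})^\top=\Psi^\ell(0,1,\dots,0,1)^\top,\qquad
p_0=\frac{\eps}{\mu^2},\qquad p_t=p_{t-1}-\sigma_ta_t^2 .
\end{equation}
Then all $p_t$ are positive, and
\[
\sum_{t=1}^{2T}\left|\log_2\frac{p_t}{p_{t-1}}\right|\le2T\log_2\frac6\gamma+20\log_2\frac1\eps .
\]
\end{enumerate}
\end{theorem}

Part (c) will bound the amount of communication. Both theorems are proved in Appendix~\ref{app:cert}.

\section{Decentralized algorithm and results}

Each node keeps two histories. The history $\hat v$ records the requests of its copy of $\cA$ and the answers given to that copy. The history $v$ records the points at which the node evaluates $F_i$ and the values it gets. Their waves are $\hat\xi$ and $\xi$. Since $\Psi$ is triangular and invertible, the current entry and the current wave determine each other once the past is known.

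In Algorithm~\ref{alg} every formula is applied in each block, with the scalars \eqref{ap} of that block. The operation $\Mix$ is the consensus step of Section~\ref{sec:cons}. It acts on each of its two arguments, and at time $t$ it is repeated
\[
N_t=\left\lceil1+\tfrac12\left|\log_2(p_t/p_{t-1})\right|\right\rceil
\]
times.

\begin{algorithm}[H]
\caption{Decentralized version of $\cA$ (at node $i$)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} common starting point $z^0$, matrices $\Psi$ from Theorem~\ref{th:wave}
\State start a local copy of $\cA$ at $z^0$ and set $c_0=\hat c_0=0$
\For{$k=1,\dots,T$}
\State $t=2k-1$
\State let $\hat v_t$ be the $k$-th request of the local copy and $\hat\xi_t=(\Psi\hat v)_t$
\State $e'=\hat\xi_t+a_t\hat c_{t-1}$
\State $(e_t,\hat c_t)=\Mix^{N_t}\big(e',\ \hat c_{t-1}+a_te'/p_t\big)$
\State $\xi_t=e_t-a_tc_{t-1}$, \quad $c_t=c_{t-1}+a_te_t/p_t$
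\State find $v_t$ from $(\Psi v)_t=\xi_t$
\State $t=2k$
\State $v_t=F_i(v_{t-1})$, \quad $\xi_t=(\Psi v)_t$
\State $e_t=\xi_t+a_tc_{t-1}$, \quad $c_t=c_{t-1}-a_te_t/p_t$
\State $(\hat\xi_t,\hat c_t)=\Mix^{N_t}\big(e_t-a_t\hat c_{t-1},\ \hat c_{t-1}-a_te_t/p_t\big)$
\State find $\hat v_t$ from $(\Psi\hat v)_t=\hat\xi_t$ and give it to the local copy as the $k$-th answer
\EndFor
\State \textbf{Output:} the output $z_i^{\rm out}$ of the local copy
\end{algorithmic}
\end{algorithm}

\subsection{Consensus}\label{sec:cons}

For equal weights, $\Mix$ is multiplication by a matrix from Assumption~\ref{as:net}. Unequal weights cost a factor $\log(2h)$.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:net}, in $\cO(\chi\log(2h))$ rounds the nodes can perform an operation $\Mix$ with
\[
\overline{\Mix(V)}=\overline V,\qquad\|\Mix(V)^\perp\|_\pi\le\tfrac12\|V^\perp\|_\pi .
\]
\end{lemma}

\subsection{Complexity results for Algorithm~\ref{alg}}

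\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:class}, \ref{as:posed} and~\ref{as:net} hold. Let $\cA$ be a fixed-step method with $T$ calls and accuracy $\eps\in(0,1/2]$, and let $\gamma\in(0,1)$. Then Algorithm~\ref{alg} evaluates each $F_i$ exactly $T$ times, and
\begin{equation}\label{mainbound}
\sum_{i=1}^n\pi_i\|z_i^{\rm out}-z^*\|^2\le\eps^{1-\gamma}\left(4\|z^0-z^*\|^2+\frac{\zeta^2}{\mu^2}\right),
\qquad\zeta^2=\sum_{i=1}^n\pi_i\|F_i(z^*)-F(z^*)\|^2 .
\end{equation}
In each block it calls $\Mix$ on a pair of vectors at most $T\log_2(96/\gamma)+10\log_2(1/\eps)$ times. Hence the number of communication rounds is
\[
N_{comm}=\cO\left(m\chi\log(2h)\left(T\log\frac2\gamma+\log\frac1\eps\right)\right).
\]
\end{theorem}

Lemma~\ref{lem:mix} and Theorem~\ref{th:main} are proved in Appendix~\ref{app:dec}. In particular, a linear rate $\rho$ per oracle call becomes $\rho^{1-\gamma}$, so even the leading constant of the oracle complexity is almost preserved. The additive term $\log(1/\eps)$ is the cost of a single averaging problem, which is the case of constant $F_i$ and $B=\mu I$.

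We now apply the theorem to SPP. We say that the nodes reach an $\eps$-solution if $\frac1n\sum_i\|z_i^{\rm out}-z^*\|^2\le\eps$. Below, $D$ does not depend on $\eps$, and we assume $\eps\le D/2$. The quantity $D$ is polynomial in $\|z^0-z^*\|$, $\zeta$, the positive averaged constants and their inverses.

\begin{corollary}[General coupling]\label{cor:general}
In \eqref{spp}, let $\varphi_i$ be $L_i$-smooth, $\mu_{x,i}$-strongly convex in $x$ and $\mu_{y,i}$-strongly concave in $y$, where $\mu_{x,i},\mu_{y,i}\ge0$. Let the means $L,\mu_x,\mu_y$ of these constants be positive, and let $L_{\max}=\max_iL_i$. Under Assumption~\ref{as:net} the nodes reach an $\eps$-solution with
\[
N_{comp}=\cO\left(\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac D\eps\right),\qquad
N_{comm}=\cO\left(\chi\log\frac{2L_{\max}}L\cdot\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac D\eps\right),
\]
where $N_{comp}$ is the number of gradient calls per node.
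\end{corollary}

The bound on $N_{comp}$ matches \eqref{rate}. For $L_{\max}=\cO(L)$, the bound on $N_{comm}$ matches the lower bound $\Omega(\chi(L/\mu)\log(1/\eps))$ for span methods \cite{beznosikov}. That bound is stated for $\mu_x=\mu_y=\mu$. Its instance has bilinear coupling, so the substitution $(x,y)\mapsto(tx,y/t)$ extends it to $\sqrt{\mu_x\mu_y}=\mu$.

\begin{corollary}[Bilinear coupling]\label{cor:bilinear}
Let $\varphi_i(x,y)=f_i(x)+y^\top Ax-g_i(y)$. Let $f_i$ be $L_{x,i}$-smooth and $\mu_{x,i}$-strongly convex, and let $g_i$ be $L_{y,i}$-smooth and $\mu_{y,i}$-strongly convex, where $\mu_{x,i},\mu_{y,i}\ge0$. Denote the means by $L_x,L_y>0$ and $\mu_x,\mu_y\ge0$. Let $\|A\|\le L_{xy}$, $AA^\top\succeq\mu_{xy}^2I$ and $A^\top A\succeq\mu_{yx}^2I$. Let $\kappa$ be the smallest of the four numbers
\begin{gather*}
\sqrt{\frac{L_x}{\mu_x}}+\sqrt{\frac{L_y}{\mu_y}}+\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad
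\frac{\sqrt{L_xL_y}}{\mu_{xy}}+\frac{L_{xy}}{\mu_{xy}}\sqrt{\frac{L_x}{\mu_x}}+\frac{L_{xy}^2}{\mu_{xy}^2},\\
\frac{\sqrt{L_xL_y}}{\mu_{yx}}+\frac{L_{xy}}{\mu_{yx}}\sqrt{\frac{L_y}{\mu_y}}+\frac{L_{xy}^2}{\mu_{yx}^2},\qquad
\frac{\sqrt{L_xL_y}\,L_{xy}}{\mu_{xy}\mu_{yx}}+\frac{L_{xy}^2}{\mu_{xy}^2}+\frac{L_{xy}^2}{\mu_{yx}^2},
\end{gather*}
where division by zero gives $\infty$, and suppose $\kappa<\infty$. Under Assumption~\ref{as:net} the nodes reach an $\eps$-solution with
\[
N_{comp}=\cO\left(\kappa\log\frac D\eps\right),\qquad
N_{comm}=\cO\left(\chi\log\left(\max_i\left(\frac{L_{x,i}}{L_x}+\frac{L_{y,i}}{L_y}\right)\right)\kappa\log\frac D\eps\right),
\]
where $N_{comp}$ counts gradient calls and products with $A$ and $A^\top$ per node.
\end{corollary}

The corresponding communication bound in \cite{source} is of order $\chi\kappa\log^2(D/\eps)$ and requires $\mu_x,\mu_y>0$. The remaining heterogeneity factor cannot be dropped, even for $A=0$. Yarmoshik and Klimenko \cite{yarmoshik} prove the lower bound $\Omega(\chi\sqrt{L/\mu}\,\log(L_{\max}/L)\log(1/\eps))$ for minimization, and in their instance the global constants $L,\mu$ have the order of the means of the local ones. Both corollaries are proved in Appendix~\ref{app:spp}.

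\newpage
\appendix
\noindent{\large\textbf{Supplementary material}}

\section{Certificates}\label{app:cert}

\subsection{Proof of Theorem~\ref{th:cert}}

We start with a crude perturbation bound. The size of $K$ and $\delta$ will play no role.

\begin{lemma}\label{lem:crude}
There are $K<\infty$ and $0<\delta\le M^2/(T\mu^2)$ with the following property. Let $F\in\cF$ and $B\in\cB$ act on the same space, let $b\in B(u)$, and let $z^0$, $z_k$, $s_k$ be arbitrary vectors. Let $w_k$ be produced by $\cA$ from the answers $s_k$. Then
\[
\|w_{T+1}-u\|^2+\delta\sum_{k=1}^T\|z_k-u\|^2\le4\eps\|z^0-u\|^2+\frac{13}{\mu^2}\|F(u)+b\|^2+KE^2,
\]
where $E^2=\sum_{k=1}^T\left(\|z_k-w_k\|^2+\|s_k-F(z_k)\|^2\right)$.
\end{lemma}

\begin{proof}
Put $R=\|z^0-u\|$ and $r=\|F(u)+b\|$. Let $w_k^\circ$ be the run from $z^0$ with the exact answers $F(w_k^\circ)$. The constants $C_j$ below depend only on $M$, $T$ and the constant in Definition~\ref{def:method}(ii).

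We have $\|s_k-F(w_k^\circ)\|\le(1+M)E+M\|w_k-w_k^\circ\|$. By (ii) and induction on $k$, it follows that $\|w_k-w_k^\circ\|\le C_1E$. We also have $\|F(w_k^\circ)+b\|\le r+M\|w_k^\circ-u\|$. Comparing with the constant run of (iii), we get $\|w_k^\circ-u\|\le C_2(R+r)$ in the same way. Therefore
\[
\sum_k\|z_k-u\|^2\le C_3(R^2+r^2+E^2).
\]
By Assumption~\ref{as:posed}, the zero of $F+B$ is within $r/\mu$ of $u$. The accuracy of $\cA$ gives
\[
\|w_{T+1}-u\|^2\le\left(C_1E+\sqrt\eps\,(R+r/\mu)+r/\mu\right)^2\le3\eps R^2+12r^2/\mu^2+3C_1^2E^2 .
\]
Choose $\delta\le M^2/(T\mu^2)$ with $\delta C_3\le\min\{\eps,\mu^{-2}\}$, and put $K=3C_1^2+\delta C_3$.
\end{proof}

For a history $v$, let $\Gamma(v)$ be the $m$-tuple of Gram matrices $(\langle v_j^\ell,v_t^\ell\rangle)_{j,t}$. Write $\Gamma[z_k,s_k]$ for $\Gamma(z_1,s_1,\dots,z_T,s_T)$. We define two sets in the finite-dimensional space of pairs (tuple of symmetric matrices, real number).

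The set $\cK_1$ consists of the pairs
\[
\Big(\Gamma[z_k-u,\,s_k+b],\ \ \|w_{T+1}-u\|^2+\delta\sum_k\|z_k-u\|^2-4\eps\|z^0-u\|^2-K\sum_k\|z_k-w_k\|^2\Big).
\]
Here $B\in\cB$, $b\in B(u)$, the vectors $z^0,z_k,s_k$ are arbitrary, and the $w_k$ are produced by $\cA$. The set $\cK_2$ consists of the pairs
\[
\Big(\Gamma[z_k',s_k']-\Gamma[0,\eta_k],\ \ \frac{13}{\mu^2}\|F(0)\|^2+K\sum_k\|s_k'-F(z_k')\|^2+\tau\Big).
\]
Here $F\in\cF$, $\tau>0$, and the vectors $z_k',s_k',\eta_k$ are arbitrary.

Taking a direct sum of the data adds the pairs, and scaling the data by $t$ multiplies a pair by $t^2$. By Assumptions~\ref{as:class} and~\ref{as:posed} and Definition~\ref{def:method}(i), both sets are therefore convex cones.

\paragraph{The cones are disjoint.}
Take one pair from each cone, and suppose that their first components agree. Then the histories
\[
\big((z_k-u)\oplus0,\ (s_k+b)\oplus\eta_k\big)_{k=1}^T\qquad\text{and}\qquad(z_k',s_k')_{k=1}^T
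\]
have the same Gram matrix in each block. So some block-diagonal partial isometry $V$ maps the first history to the second, and $V^\top$ maps the second to the first. Put $Uz=V(z\oplus0)$. Then $\|U\|\le1$, $U(z_k-u)=z_k'$ and $U^\top s_k'=s_k+b$.

The operator $\tilde F(z)=U^\top F(U(z-u))-b$ belongs to $\cF$ and acts on the space of $B$. It satisfies
\[
\tilde F(u)+b=U^\top F(0),\qquad s_k-\tilde F(z_k)=U^\top\big(s_k'-F(z_k')\big).
\]
Lemma~\ref{lem:crude} for $\tilde F$ shows that the second component of the pair from $\cK_2$ exceeds that of the pair from $\cK_1$ by at least $\tau$. Hence $\cK_1\cap\cK_2=\emptyset$.

\paragraph{Separation.}
There is a nonzero linear functional $(\Gamma,t)\mapsto\langle Q_0,\Gamma\rangle+\nu t$ that is nonpositive on $\cK_1$ and nonnegative on $\cK_2$. Letting $\tau\to\infty$ gives $\nu\ge0$. In both cones, the first components include all tuples of positive semidefinite matrices of rank at most one. So $\nu=0$ would force $Q_0=0$. We may thus take $\nu=1$.

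Put $\cQ_0(v)=\langle Q_0,\Gamma(v)\rangle$ and
\[
\cQ(v)=\cQ_0(v)+\delta\sum_{k=1}^T\left(\|v_{2k-1}\|^2-\frac{\|v_{2k}\|^2}{2M^2}\right).
\]
Taking $z_k=w_k$ in $\cK_1$ proves (b).

Next take $s_k'=F(z_k')$, $\eta_k=0$ and $\tau\to0$ in $\cK_2$. This gives $\cQ_0(v)\ge-13\|F(0)\|^2/\mu^2$ for histories of $F$. Since $\|F(z)\|^2\le2M^2\|z\|^2+2\|F(0)\|^2$, the added term is at least $-\delta T\|F(0)\|^2/M^2\ge-\|F(0)\|^2/\mu^2$. This proves (a).

The case $F=0$ shows that $\cQ_0\ge0$ on histories whose even entries vanish. Taking $F=0$, $z_k'=s_k'=0$, arbitrary $\eta_k$ and $\tau\to0$ shows that $\cQ_0\le0$ on histories whose odd entries vanish. The added term makes both inequalities strict on nonzero histories. This proves (c). \qed

\subsection{Proof of Theorem~\ref{th:wave}}

\begin{lemma}\label{lem:factor}
There are invertible lower triangular matrices $\Phi^1,\dots,\Phi^m$ such that $\cQ(v)=\sum_t\sigma_t\|(\Phi v)_t\|^2$.
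\end{lemma}

\begin{proof}
Consider a form $q$ in scalar variables $v_1,\dots,v_t$ that has the definiteness property (c) of Theorem~\ref{th:cert}. Its last diagonal entry has sign $\sigma_t$. Completing the square gives
\[
q(v)=\sigma_t\Big(\sum_{j\le t}\Phi_{tj}v_j\Big)^2+q'(v_1,\dots,v_{t-1}),\qquad\Phi_{tt}\ne0 .
\]
If $t$ is even, then $q'=\max_{v_t}q$. On the odd coordinates $q'\ge q|_{v_t=0}$, so $q'$ is positive definite there. On the even coordinates $q'$ is a partial maximum of a negative definite form, so it is negative definite there. The case of odd $t$ is symmetric. We conclude by induction, in each block.
\end{proof}

Define the truncated forms $\cQ_{[k]}(v)=\sum_{t\le2k}\sigma_t\|(\Phi v)_t\|^2$. They depend only on $v_1,\dots,v_{2k}$. In a fixed block put $\alpha=\Phi^\ell(0,1,\dots,0,1)^\top$ and $q_t=-\sum_{j\le t}\sigma_j\alpha_j^2$.

\begin{lemma}\label{lem:trunc}
For $k=1,\dots,T$ the following hold.
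\begin{enumerate}
\item[(a)] $\cQ_{[k]}(v)\ge-14\|F(0)\|^2/\mu^2$ for histories of $F\in\cF$.
\item[(b)] $\cQ_{[k]}(v)\le4\eps\|z^0-u\|^2$ for histories of $\cA$ centered at $u$.
\item[(c)] $0\le q_{2k-1}\le q_{2k}\le14/\mu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Phi^\ell_{tt}\ne0$, we can always choose $v_t$ so that the wave $(\Phi v)_t$ vanishes.

(a) Keep $v_1,\dots,v_{2k}$. Continue the history of $F$ with points that make all later odd waves vanish. For the new history $\cQ\le\cQ_{[k]}$, and Theorem~\ref{th:cert}(a) applies.

(b) Continue the run of $\cA$ with answers that make all later even waves vanish. For the new history $\cQ\ge\cQ_{[k]}$, and Theorem~\ref{th:cert}(b) applies.

(c) Take a scalar sequence $v$ with zero odd entries and $v_{2j}=1$ for $j<k$. For $j\ge k$ choose $v_{2j}$ so that $(\Phi^\ell v)_{2j}=0$. Its first $2k-1$ waves are $\alpha_1,\dots,\alpha_{2k-1}$. Theorem~\ref{th:cert}(c) gives $0\ge v^\top Q^\ell v\ge-q_{2k-1}$. Next, $q_{2k}=q_{2k-1}+\alpha_{2k}^2$. Finally, apply (a) to a constant operator equal to a unit vector of block $\ell$, with all points equal to zero. This gives $-q_{2k}\ge-14/\mu^2$.
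\end{proof}

Let $\theta=\eps^{\gamma/T}$. Define $\Psi^\ell$ by multiplying rows $2k-1$ and $2k$ of $\Phi^\ell$ by $\theta^{(k-1)/2}$. Summation by parts gives
\[
\cE=\sum_{k=1}^T(1-\theta)\theta^{k-1}\cQ_{[k]}+\theta^T\cQ .
\]
The coefficients sum to one, and $\theta^T=\eps^\gamma$. So Theorem~\ref{th:cert} and Lemma~\ref{lem:trunc} imply parts (a) and (b) of Theorem~\ref{th:wave}.

For part (c), the same summation by parts gives, for $t\in\{2k-1,2k\}$,
\[
p_t=\phi_k+\theta^{k-1}q_t,\qquad\text{where}\quad\phi_k=p_0+\sum_{j<k}(1-\theta)\theta^{j-1}q_{2j}.
\]
By Lemma~\ref{lem:trunc}(c), we have $p_t\ge\phi_k\ge p_0>0$. Moreover, $\phi_k$ is nondecreasing and $\phi_{T+1}\le p_0+14/\mu^2$. Put $\lambda_k=\ln(\phi_{k+1}/\phi_k)\ge0$. Since $\eps\le1/2$,
\[
\sum_{k=1}^T\lambda_k\le\ln(1+14/\eps)\le\Lambda:=5\ln(1/\eps).
\]

The sequence $p_t$ does not increase at odd $t$ and does not decrease at even $t$. We have $p_{2k-1}\ge\phi_k$ and $p_{2k}=\phi_k+(\phi_{k+1}-\phi_k)/(1-\theta)$. Hence
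\[
\frac{p_{2k}}{p_{2k-1}}\le1+\frac{e^{\lambda_k}-1}{1-\theta}\le e^{\lambda_k}\left(1+\frac{\lambda_k}{1-\theta}\right).
\]
The inequality $1-e^{-x}\ge x/(1+x)$ gives $1/(1-\theta)\le1+T/(\gamma\ln(1/\eps))$. By Jensen's inequality,
\[
\sum_{k=1}^T\ln\frac{p_{2k}}{p_{2k-1}}
\le\Lambda+T\ln\left(1+\frac{\Lambda}{T(1-\theta)}\right)
\le\Lambda+T\ln\left(1+\frac\Lambda T+\frac5\gamma\right)
\le2\Lambda+T\ln\frac6\gamma .
\]
Since $p_{2T}\ge p_0$, the total decrease of $\ln p_t$ is at most its total increase. Doubling the last bound and dividing by $\ln2$ proves (c). \qed

\section{Decentralized setting}\label{app:dec}

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $\rho=1/(24h^3)$. A product of $\lceil\log_2(1/\rho)\rceil$ matrices from Assumption~\ref{as:net} is within $\rho$ of $J$ and has norm at most one. Let $W_1,W_2,W_3$ be three successive products of this kind, and let $\Pi=\operatorname{diag}(n\pi_i)$. Define $\Mix$ as multiplication by
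\[
S=I-\Pi^{-1}(I-W_3)\,\Pi\,(I-W_2\Pi)(I-W_1).
\]
This takes $\cO(\chi\log(2h))$ rounds. We have $S\one=\one$ and $\one^\top\Pi S=\one^\top\Pi$, so weighted means are preserved.

If all $W_j$ are replaced by $J$, then $S$ becomes $J\Pi$, because $J\Pi J=J$. Note that $\|\Pi^{-1}\|\|\Pi\|=h$ and $1\le\|\Pi\|\le h$. So each of the three replacements changes $S$ by at most $4\rho h^2$ in norm. In the operator norm induced by $\|\cdot\|_\pi$ we get $\|S-J\Pi\|\le12\rho h^{5/2}\le1/2$. Finally, $(SV)^\perp=(S-J\Pi)V^\perp$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Let $v^{(i)}$ and $\hat v^{(i)}$ be the two histories of node $i$.

\begin{lemma}\label{lem:passive}
For every history $v^*$ and every array $\Delta$ with $\overline\Delta=0$,
\[
\sum_i\pi_i\,\cE\big(v^{(i)}-v^*-(0,\Delta_i,\dots,0,\Delta_i)\big)\le\sum_i\pi_i\,\cE\big(\hat v^{(i)}-v^*\big)+\frac{\eps}{\mu^2}\|\Delta\|_\pi^2 .
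\]
\end{lemma}

\begin{proof}
Both sides are sums over the blocks, so we fix one block. We regard the variables of Algorithm~\ref{alg} as arrays over the nodes. For every $t$,
\begin{equation}\label{rec}
e_t=\xi_t+a_tc_{t-1},\qquad c_t=c_{t-1}+\sigma_ta_te_t/p_t .
\end{equation}

\emph{Means.} The operation $\Mix$ preserves means. By induction on $t$, the arrays $c_t$ and $\hat c_t$ have equal means, and so do $\xi_t$ and $\hat\xi_t$. Split each array in the lemma into its mean and its deviation from the mean. The means contribute equally to both sides. It remains to prove
\begin{equation}\label{goal}
\sum_t\sigma_t\|\xi_t^\perp-a_t\Delta\|_\pi^2\le\sum_t\sigma_t\|\hat\xi_t^\perp\|_\pi^2+p_0\|\Delta\|_\pi^2 .
\end{equation}

\emph{Local steps.} Put $d_t=c_t^\perp+\Delta$. By \eqref{rec}, we have $\xi_t^\perp-a_t\Delta=e_t^\perp-a_td_{t-1}$ and $d_t=d_{t-1}+\sigma_ta_te_t^\perp/p_t$. Expand the squares and use $p_t+\sigma_ta_t^2=p_{t-1}$. The cross terms cancel, and we get
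\begin{equation}\label{identity}
\sigma_t\|\xi_t^\perp-a_t\Delta\|_\pi^2+p_t\|d_t\|_\pi^2-p_{t-1}\|d_{t-1}\|_\pi^2=\sigma_t\frac{p_{t-1}}{p_t}\|e_t^\perp\|_\pi^2 .
\end{equation}

\emph{Communication steps.} We claim that
\begin{equation}\label{gossip}
\sigma_t\frac{p_{t-1}}{p_t}\|e_t^\perp\|_\pi^2+p_t\|\hat c_t^\perp\|_\pi^2-p_{t-1}\|\hat c_{t-1}^\perp\|_\pi^2\le\sigma_t\|\hat\xi_t^\perp\|_\pi^2 .
\end{equation}
Let $(X,Y)$ be the two arguments of $\Mix^{N_t}$. For odd $t$, direct substitution gives
\[
\begin{pmatrix}\sqrt{p_{t-1}/p_t}\,X\\ \sqrt{p_t}\,Y\end{pmatrix}
=\begin{pmatrix}\beta&\beta'\\ \beta'&\beta\end{pmatrix}
\begin{pmatrix}\hat\xi_t\\ \sqrt{p_{t-1}}\,\hat c_{t-1}\end{pmatrix},
\qquad\beta=\sqrt{\frac{p_{t-1}}{p_t}},\quad\beta'=\frac{a_t}{\sqrt{p_t}} .
\]
For even $t$ it gives
\[
\begin{pmatrix}X\\ \sqrt{p_t}\,Y\end{pmatrix}
=\begin{pmatrix}\beta&\beta'\\ \beta'&\beta\end{pmatrix}
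\begin{pmatrix}\sqrt{p_{t-1}/p_t}\,e_t\\ \sqrt{p_{t-1}}\,\hat c_{t-1}\end{pmatrix},
\qquad\beta=\sqrt{\frac{p_t}{p_{t-1}}},\quad\beta'=-\frac{a_t}{\sqrt{p_{t-1}}} .
\]
In both cases $\beta^2-\beta'^2=1$, so the matrix has norm $\beta+|\beta'|\le2\beta\le2^{N_t}$. Mixing divides $\|X^\perp\|_\pi$ and $\|Y^\perp\|_\pi$ by at least $2^{N_t}$. Its result is $(e_t,\hat c_t)$ for odd $t$ and $(\hat\xi_t,\hat c_t)$ for even $t$. This proves \eqref{gossip} in both cases.

Substitute \eqref{identity} into \eqref{gossip} and sum over $t$. Since $d_0=\Delta$, $\hat c_0=0$ and $p_{2T}>0$, we obtain \eqref{goal}.
\end{proof}

\paragraph{Completing the proof.}
Apply Lemma~\ref{lem:passive} with
\[
v^*=(z^*,F(z^*),\dots,z^*,F(z^*)),\qquad\Delta_i=F_i(z^*)-F(z^*).
\]
The $i$-th history on the left is a history of the operator $z\mapsto F_i(z+z^*)-F_i(z^*)$. This operator belongs to $\cF$ and vanishes at zero. So the left side is nonnegative by Theorem~\ref{th:wave}(a).

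The $i$-th history on the right is a history of $\cA$ centered at $z^*$, with $b=-F(z^*)\in B(z^*)$. Theorem~\ref{th:wave}(b) now gives
\[
0\le4\eps\|z^0-z^*\|^2-\eps^\gamma\sum_i\pi_i\|z_i^{\rm out}-z^*\|^2+\frac{\eps\zeta^2}{\mu^2},
\]
which is \eqref{mainbound}. By Theorem~\ref{th:wave}(c), in each block
\[
\sum_{t=1}^{2T}N_t\le4T+\frac12\sum_{t=1}^{2T}\left|\log_2\frac{p_t}{p_{t-1}}\right|\le T\log_2\frac{96}\gamma+10\log_2\frac1\eps .
\]
Lemma~\ref{lem:mix} turns this into the bound on $N_{comm}$. \qed

\section{Saddle-point problems}\label{app:spp}

In both proofs we use Theorem~\ref{th:main} with $m=2$, $\gamma=1/2$ and weights $\pi_i\ge1/(3n)$. Let $R_0^2=4\|z^0-z^*\|^2+\zeta^2/\mu^2$. By \eqref{mainbound}, a base method of accuracy $\min\{1/2,(\eps/(3R_0^2))^2\}$ yields an $\eps$-solution. It remains to specify the classes and the base methods.

\subsection{Proof of Corollary~\ref{cor:general}}

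Take $\pi_i=(L_i+L)/(2nL)$, so that $h\le2L_{\max}/L$. Let $\cF$ be the family of operators $(\nabla_x\psi,-\nabla_y\psi)$ of convex-concave $4L$-smooth functions $\psi$. Put
\[
F_i(x,y)=\frac{(\nabla_x\varphi_i-\mu_{x,i}x,\ -\nabla_y\varphi_i-\mu_{y,i}y)}{n\pi_i},\qquad B(x,y)=(\mu_xx,\mu_yy),
\]
and let $\cB$ consist of these operators $B$ in all dimensions. Then $F_i\in\cF$, and \eqref{incl} is the optimality condition of \eqref{spp}. Assumption~\ref{as:posed} holds with $\mu=\min\{\mu_x,\mu_y\}$ by strong monotonicity. For every $F\in\cF$, the sum $F+B$ is the operator of a $5L$-smooth function with constants $\mu_x,\mu_y$. So the corollary follows from the next lemma, with $5L$ in place of $L$.

The lemma is a version of the result of \cite{foam} with inner loops of fixed length, and its outer loop follows \cite{ms}. We include a proof because Definition~\ref{def:method} excludes stopping tests.

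\begin{lemma}
For $L$-smooth functions $\varphi$ that are $\mu_x$-strongly convex and $\mu_y$-strongly concave, there is a fixed-step method of accuracy $\eps\in(0,1/2]$ with $\cO\big(\frac{L}{\sqrt{\mu_x\mu_y}}\log\frac{L}{\eps\min\{\mu_x,\mu_y\}}\big)$ calls.
\end{lemma}

\begin{proof}
By symmetry assume $\mu_x\le\mu_y$. Put $\nu=\mu_y/2$, $\omega=\mu_x/2$ and
\[
P(x,v)=\max_y\left\{\varphi(x,y)+\frac\nu2\|y-v\|^2\right\}.
\]
The function $P$ is $\omega$-strongly convex, and $P(x,v)\ge\varphi(x,y^*)\ge\varphi(z^*)$. Let $R=\|(x,v)-z^*\|$ and $d=\|y-y^*\|$. The expression in braces is at most $\varphi(z^*)-\nu d^2+LdR+\frac L2R^2+\frac\nu2(d+R)^2$. Hence $z^*$ minimizes $P$, and
\begin{equation}\label{init}
P(z)-P(z^*)\le(L+\nu)^2\|z-z^*\|^2/\nu .
\end{equation}

\emph{Inner loop.} Given $\tilde z=(\tilde x,\tilde v)$, consider the operator
\[
H(x,y)=\left(\nabla_x\varphi+\nu(x-\tilde x),\ -\nabla_y\varphi-\tfrac\nu2(y-\tilde v)\right).
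\]
It is $\nu$-strongly monotone and $2L$-Lipschitz. Let $z_H$ be its zero. The extra anchored gradient method \cite{yoon} has prescribed coefficients and makes two calls per iteration. By \cite[Theorem 2]{foam}, $N$ of its iterations from $\tilde z$ give a point $z$ with $\|H(z)\|^2\le288(2L)^2\|\tilde z-z_H\|^2/(N+1)^2$. So a fixed $N=\cO(L/\nu)$ ensures that $\rho:=\|H(z)\|/\nu\le\|\tilde z-z_H\|/7$.

For this $z=(x,y)$, put $s=\nabla\varphi(z)$ and $w^+=(x,\,y+\nabla_y\varphi(z)/\nu)$. The point $y$ attains the maximum in $P(w^+)$, so $s\in\partial P(w^+)$. Writing $H(z)=(H_x,H_y)$, we have
\[
w^+-\tilde z=\left(x-\tilde x,\ \tfrac12(y-\tilde v)-H_y/\nu\right),\qquad w^+-\tilde z+s/\nu=(H_x,-2H_y)/\nu .
\]
Strong monotonicity and the first equality give $7\rho\le\|z-\tilde z\|+\rho\le2\|w^+-\tilde z\|+3\rho$. The second equality then gives $\|w^+-\tilde z+s/\nu\|\le2\rho\le\|w^+-\tilde z\|$. Equivalently,
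\begin{equation}\label{hpe}
\langle s,w^+-\tilde z\rangle\le-\|s\|^2/(2\nu).
\end{equation}

\emph{Outer loop.} Let $\vartheta=\frac12\sqrt{\omega/\nu}$, and start from $w=u=z^0$. In each iteration, run the inner loop with $\tilde z=(1-\vartheta)w+\vartheta u$ and set $u^+=(1-\vartheta)u+\vartheta w^+-\vartheta s/\omega$. The point $u^+$ minimizes
\[
\psi(z)=\vartheta\langle s,z-u\rangle+\frac{\vartheta\omega}2\|z-w^+\|^2+\frac{(1-\vartheta)\omega}2\|z-u\|^2 .
\]
We have $\min\psi\ge-\vartheta^2\|s\|^2/(2(1-\vartheta)\omega)\ge-\|s\|^2/(2\nu)$. Therefore $\psi(z^*)\ge\frac\omega2\|u^+-z^*\|^2-\|s\|^2/(2\nu)$. The subgradient inequalities at $w^+$ give
\[
P(w^+)-(1-\vartheta)P(w)-\vartheta P(z^*)\le\langle s,w^+-\tilde z\rangle+\frac{(1-\vartheta)\omega}2\|u-z^*\|^2-\psi(z^*).
\]
With \eqref{hpe}, this shows that $P(w)-P(z^*)+\frac\omega2\|u-z^*\|^2$ shrinks by a factor $1-\vartheta$ in each iteration. By \eqref{init}, the point $u$ has accuracy $\eps$ after $\cO(\vartheta^{-1}\log(L/(\eps\mu_x)))$ iterations. Each iteration makes $\cO(L/\mu_y)$ calls.

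All steps are linear combinations with prescribed coefficients, and all points stay at $z^0$ if the gradient vanishes there. So Definition~\ref{def:method} is satisfied.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bilinear}}

Take $\pi_i=(1+L_{x,i}/L_x+L_{y,i}/L_y)/(3n)$. Let $\cF$ be the family of operators $(\nabla f(x),\nabla g(y))$, where $f$ is convex and $3L_x$-smooth, and $g$ is convex and $3L_y$-smooth. Put
\[
F_i(x,y)=\frac{(\nabla f_i(x)-\mu_{x,i}x,\ \nabla g_i(y)-\mu_{y,i}y)}{n\pi_i}\in\cF,\qquad
B(x,y)=(\mu_xx+A^\top y,\ \mu_yy-Ax).
\]
Let $\cB$ consist of these operators $B$ for all matrices $A$ with the given spectral bounds. Every sum $G=F+B$ has the form $(\nabla f(x)+A^\top y,\ \nabla g(y)-Ax)$, where now $f$ and $g$ have constants $(\mu_x,4L_x)$ and $(\mu_y,4L_y)$.

We check Assumption~\ref{as:posed}. For two points $z,z'$ put $r=G(z)-G(z')$ and
\[
e=\langle r,z-z'\rangle=\langle\nabla f(x)-\nabla f(x'),x-x'\rangle+\langle\nabla g(y)-\nabla g(y'),y-y'\rangle .
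\]
Strong convexity and cocoercivity give
\[
\mu_x\|x-x'\|^2\le e,\qquad\mu_{yx}^2\|x-x'\|^2\le\|A(x-x')\|^2\le2\|r\|^2+8L_ye .
\]
The symmetric bounds hold for $y-y'$. Since $\kappa<\infty$, both $\max\{\mu_x,\mu_{yx}\}$ and $\max\{\mu_y,\mu_{xy}\}$ are positive. Using $e\le\|r\|\|z-z'\|$, we get $\mu\|z-z'\|\le\|r\|$, where $1/\mu$ is polynomial in the positive constants and their inverses. So $G$ is injective and has closed range. Its range is also open by invariance of domain, so $G$ has a zero.

The base method is APDG \cite{apdg}. One iteration forms linear combinations with prescribed coefficients, makes one call to $(\nabla f,\nabla g)$, and computes $\cO(1)$ products with $A$ and $A^\top$. The solution is a fixed point of the iteration. So Definition~\ref{def:method} is satisfied.

By the main theorem of \cite{apdg}, which is also \cite[Theorem 3.5]{source} with zero oracle errors, the iterates satisfy
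\[
\|z^k-z^*\|^2\le C(1-c/\kappa)^k\|z^0-z^*\|^2 .
\]
Here $c>0$ is absolute, and $C$ is polynomial in the positive constants and their inverses. The range condition on $z^0$ in those papers serves only the variant with smallest positive eigenvalues, which we do not use. Theorem~\ref{th:main} now gives the stated bounds. \qed

\end{document}
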